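# The Detection Boundary for Dimensionality in Inverse Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sliced inverse regression and its spline version require the rank of $\Delta=\mathrm{Cov}(E(x|y))$. We find the smallest order of an eigenvalue of $\Delta$ that can be told from zero when the $p$ predictors have only $q>2$ bounded moments in each direction and the $n$ observations are $\beta$-mixing at polynomial rate $r$. We assume that the response density is bounded above and below on an interval, that the inverse regression curve has mean-square smoothness $s\ge1/2$, and that the ranks under test are bounded. Put $\gamma=2/q+1/r$. For $\gamma<1$ and all $p\le n^2$, the minimax boundary is $(\sqrt p/n)^{2s/\{2s+\max(\gamma,1/2)\}}$, with an explicit logarithmic factor at $\gamma=1/2$. For $\gamma>1$ and fixed $p$ we find a third rate. The boundary is attained in polynomial time, with tuning that depends on the class, by a rule based on compound matrices. No linearity, constant variance, sparsity or eigenvalue gap is needed. For $\gamma<1$ and a restricted number of knots, the same construction gives a test statistic that is asymptotically standard normal uniformly over the null hypothesis, whatever $p$ is.

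*Key words and phrases:* Canonical correlation, compound matrix, dimension reduction, minimax testing, mixing, sliced inverse regression, splines.

## 1. Introduction

Suppose that a response $y$ depends on a predictor $x\in R^p$ through $K$ linear combinations. Sliced inverse regression (SIR), due to Li (1991), looks for these combinations through the matrix

$$\Delta=\mathrm{Cov}(\zeta(y)),\qquad \zeta(u)=E(x\mid y=u).$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $K^*$ its rank. Under the usual linearity and coverage conditions, $K^*=K$. Without them, $K^*$ is still the number of nonzero canonical correlations between $x$ and functions of $y$. In either case it has to be chosen from the data.

Fung, He, Liu and Shi (2002) estimated these correlations with a B-spline basis in $y$, a method they called CANCOR. They sought tests for $K^*$ under general conditions: no distributional form for $x$, one unconditional moment bound, polynomial $\beta$-mixing and a growing number of knots. In their simulations the classical chi-square test chose too many dimensions for heavy-tailed predictors. They also noted that their two alternative tests can degenerate. This leaves a basic question. How small can $\lambda_{k+1}$ be under such conditions before no procedure can distinguish $K^*=k+1$ from $K^*=k$?

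Much is known when the estimated matrix has fixed size; see Bura and Cook (2001), Portier and Delyon (2014) and Luo and Li (2016). Chen and Fang (2019) obtained pointwise exact size for the composite hypothesis that the rank is at most $k$. For independent data and fixed $p$, Donald (1997) and Velilla (1998) allowed the basis or the number of slices to grow. Zhu, Miao and Peng (2006) allowed $p$ to grow more slowly than $\sqrt n$. Yu, Wang, Liu and Zou (2026) test a different order, defined through prediction.

The closest optimality result we know is that of Lin, Zhao and Liu (2018b). For $k=0$, independent observations and a single index model with normal predictors, they found the boundary $\sqrt p/n$ in the nonsparse regime. A bounded number of slices suffices in their setting. Detection rates for the rank have also been studied for spiked covariance matrices (Cai, Ma and Wu (2015)) and for volatility matrices (Reiss and Winkelmann (2023), Steck (2026)). We know of no boundary for general predictors and dependent data, even when $p$ is fixed.

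In this paper we determine that boundary, up to constant factors, for every fixed $k$ under Conditions (C1)–(C4) below. With $q$ moments and mixing exponent $r$, the regime is decided by $\gamma=2/q+1/r$. We treat $\gamma<1$ for all $p\le n^2$, and $\gamma>1$ for fixed $p$. If $\gamma<1/2$, the rate is the same as for independent normal errors. If $\gamma>1/2$, every procedure loses a power of $n/\sqrt p$. For $\gamma<1$, a bounded number of eigenvalues of fixed size can be counted whenever $p=o(n^2)$. By comparison, SIR estimates the directions consistently only when $p=o(n)$ (Lin, Zhao and Liu (2018a)).

Our rule estimates no eigenvector. It compares unbiased estimates of symmetric functions of the squared eigenvalues, and it borrows several ideas. Sturma, Drton and Leung (2022) used unbiased estimates of minors to test at singular points. Kong and Valiant (2017) estimated spectral moments by cyclic products. Jacod and Podolskij (2013) combined determinants with a normal perturbation. The studentization in Section 4 follows Kim and Ramdas (2024). The main new steps are Lemmas 6.2 and 6.3, which reduce the variability of the rule to a bound on one-dimensional projections of $x$, and the matching lower bounds.

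Section 2 describes the rule and Section 3 gives the boundary. Section 4 develops a test with normal critical values. Section 5 contains some concluding remarks, and the proofs are in Section 6.

## 2. Dimension Selection by Compound Matrices

Let $(x_i,y_i)$, $i=1,\dots,n$, be part of a strictly stationary sequence with $y_i\in[0,1]$. Let $\pi(u)\in R^{H+m-1}$ be the normalized B-splines of order $m$ on $H$ equal intervals, so that $\pi_j\ge0$ and $\sum_j\pi_j=1$. Order $m=1$ corresponds to slicing. Put

$$\phi=\sqrt H\,\pi,\qquad M=\mathrm{Cov}(x_1,\phi(y_1)).$$

Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $MM^T$, with $\omega_l=\lambda_l=0$ for $l>p$. Define $e_0=1$ and

$$e_d=\sum_{l_1<\cdots<l_d}(\omega_{l_1}\cdots\omega_{l_d})^2 .$$

If $\Delta v=0$, then $v^T\zeta(y_1)$ is constant and $v^TM=0$. Hence $\mathrm{rank}(M)\le K^*$, and $e_d=0$ for all $d>K^*$, for any number of knots.

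We first form $B$ nearly independent estimates of $M$. Choose a block length $L$ and cut the sample into consecutive stretches of length $4L$. For a stretch whose first $L$ indices form the set $I$, let

$$Y=L^{-1}\sum_{i\in I}(x_i-x_{i+2L})\,\phi(y_i)^T .$$

Form $B$ disjoint groups of $N=\lfloor n/(4BL)\rfloor$ stretches. With $\bar Y_b$ the average of $Y$ over group $b$, put

$$\hat M_b=\bar Y_b+(NL)^{-1/2}G_b,\qquad b=1,\dots,B. \tag{2.1}$$

The entries of the $G_b$ are independent standard normal variables, generated independently of the data. They serve to prevent degeneracy in Section 4.

Next, let $Q_{p,d}$ be the $p^d\times\binom pd$ matrix whose columns are the standard orthonormal basis of the antisymmetric tensors in $(R^p)^{\otimes d}$. The *mixed compound* of $p\times(H+m-1)$ matrices $M_1,\dots,M_d$ is

$$[M_1,\dots,M_d]=Q_{p,d}^T\,(M_1\otimes\cdots\otimes M_d)\,Q_{H+m-1,d}.$$

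It is symmetric in its arguments and linear in each. The matrix $\wedge^dM=[M,\dots,M]$ consists of the $d\times d$ minors of $M$. Its singular values are the $d$-fold products of those of $M$.

Form mixed compounds $W_1,\dots,W_4$ from four disjoint sets of $d$ of the matrices (2.1), and let

$$F_d=\mathrm{tr}(W_1W_2^TW_3W_4^T).$$

Set $F_0=1$, and $F_d=0$ if $d>\min(p,H+m-1)$. When the blocks are independent, $EW_a=\wedge^dM$ and so $EF_d=e_d$.

Given a largest dimension $J$ of interest and a threshold $\tau>0$, we take $B=4J$ and select

$$\hat K=\arg\max_{0\le d\le J}\ \tau^{-2d}F_d, \tag{2.2}$$

with ties broken arbitrarily.

The large matrices $W_a$ need not be computed. By polarization,

$$[M_1,\dots,M_d]=\frac1{2^dd!}\sum_{\eta\in\{-1,1\}^d}\eta_1\cdots\eta_d\,\wedge^d\Big(\sum_i\eta_iM_i\Big).$$

The Cauchy–Binet formula then expresses $F_d$ through $16^d$ characteristic polynomials of $p\times p$ matrices. For fixed $J$, the cost is polynomial in $n$, $p$ and $H$.

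## 3. The Detection Boundary

Let $b_t$ be the $\beta$-mixing coefficient of $\{(x_i,y_i)\}$ at lag $t$. Fix $2<q<\infty$, $0<r\le\infty$, $1/2\le s\le m$ and $A\ge1$. We use the following conditions.

(C1) $E|v^T(x_1-Ex_1)|^q\le A^q$ for every unit vector $v$.

(C2) $b_t\le At^{-r}$ for $t\ge1$. The value $r=\infty$ stands for independent observations.

(C3) For every unit vector $v$ and every $H\ge1$, the function $v^T\zeta$ is within $AH^{-s}$ in $L^2[0,1]$ of a spline of order $m$ on $H$ equal intervals.

(C4) The density of $y_1$ lies between $1/A$ and $A$ on $[0,1]$.

Let $\mathcal P$ be the class of stationary laws satisfying (C1)–(C4). Put

$$\gamma=\frac2q+\frac1r,\qquad \kappa=\frac{2(1-1/q)}{1+1/r},\qquad n_*=\frac n{\sqrt p},$$

and

$$\rho_n=\begin{cases}
n_*^{-4s/(4s+1)}, & \gamma<1/2,\\[2pt]
\{(1+\log n_*)^{1/r}/n_*\}^{4s/(4s+1)}, & \gamma=1/2,\\[2pt]
n_*^{-2s/(2s+\gamma)}, & 1/2<\gamma<1,\\[2pt]
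n^{-2s\kappa/(2s+1)}, & \gamma>1 .
\end{cases}$$

We tune (2.2) with $H=H_n=\lfloor\rho_n^{-1/(2s)}\rfloor$ and $\tau=C_1\rho_n$. The block length is $L=\lfloor n/(4B)\rfloor$ if $\gamma<1$, and $L=\lceil C_2n^{1/(r+1)}\rceil$ if $\gamma>1$.

**Theorem 1.** *Suppose that either $\gamma<1$ and $p\le n^2$, or $\gamma>1$ and $p$ is fixed. Fix $0<\alpha<1$. The constants below do not depend on $n$, nor on $p$ when $\gamma<1$.*

(i) *For each $J$ there are $C_1,C_2,C$ and $n_0$ such that, for $n\ge n_0$ and every law in $\mathcal P$,*

$$P\Big(\min\big[J,\ \#\{l:\lambda_l\ge C\rho_n\}\big]\le\hat K\le K^*\Big)\ge1-\alpha .$$

(ii) *For each $k\ge0$ there are $A_0$ and $c>0$ such that, if $A\ge A_0$ and $p>k$, every test satisfies*

$$\sup_{\mathcal P:\ K^*=k}P(\text{reject})+\sup_{\mathcal P:\ K^*=k+1,\ \lambda_{k+1}\ge c\rho_n}P(\text{accept})\ge1-\alpha .$$

Take $J=k+1$ and reject $K^*\le k$ when $\hat K>k$. By (i), this test has both error probabilities at most $\alpha$ against $\lambda_{k+1}\ge C\rho_n$, whatever the other eigenvalues are. By (ii), no test does this at a smaller order. Thus $\rho_n$ is the detection boundary.

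**Remark 3.1.** The conditions of Fung et al. (2002) correspond to fixed $p$, $q>4$, $r>2$ and a Lipschitz curve $\zeta$. They imply ours with $s=1$ and $\gamma<1$. For $s=1$ the boundary is $n^{-4/5}$ when $\gamma<1/2$, and it deteriorates toward $n^{-2/3}$ as $\gamma$ approaches 1. Four moments are exactly what independent data need for the faster rate. Likewise $r=2$ is the threshold when $q$ can be taken arbitrarily large. However, $q>4$ and $r>2$ together do not suffice.

**Remark 3.2.** For $\gamma<1/2$, the lower bound uses only independent data with $x=\zeta(y)+N(0,I)$, and its curves are uniformly Lipschitz when $s=1$. For $1/2<\gamma<1$, the hardest signal lies on one short interval of responses, where the predictors are most variable and the process lingers longest. For $\gamma>1$, it is carried by long episodes that the sample is unlikely to contain.

**Remark 3.3.** Like Fung et al. (2002), we do not standardize $x$. If the eigenvalues of $\mathrm{Cov}(x)$ are bounded away from zero, $\lambda_l$ has the same order as the $l$-th squared canonical correlation. All laws used for (ii) have $\mathrm{Cov}(x)\ge I$. Over such well-conditioned laws, $\rho_n$ is therefore also the boundary for squared canonical correlations.

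## 4. Testing Dimensionality

The threshold $\tau$ depends on the constants of the class. We now give a test of $H_{0,k}:K^*\le k$ whose critical value does not.

First-order asymptotics cannot supply such a test. The ASNM and RANK tests of Fung et al. (2002) are scaled by the variances of quantities $v^T\mathbf Nw$, where $v$ and $w$ lie in the null space of $\Delta$ and

$$\mathbf N=(x-Ex)(x-Ex)^T-(x-\zeta(y))(x-\zeta(y))^T.$$

For such vectors $v^T\zeta(y)=v^TEx$ and $w^T\zeta(y)=w^TEx$, so $v^T\mathbf Nw=0$ almost surely. The degeneracy that those authors noticed therefore occurs at every null law.

Let $d=k+1\le\min(p,H+m-1)$. Choose an integer $R\ge1$ and take $B=(R+3)d$. From disjoint sets of $d$ of the matrices (2.1), form mixed compounds $W_1,\dots,W_{R+3}$. Define

$$f_a=\mathrm{tr}(W_aW_{R+1}^TW_{R+2}W_{R+3}^T),\qquad T=\sum_{a=1}^Rf_a\Big/\Big(\sum_{a=1}^Rf_a^2\Big)^{1/2}.$$

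We reject when $T$ exceeds the upper $\alpha$ quantile of the standard normal distribution $\Phi$. For $\gamma<1$, write

$$V(H)=\begin{cases}H^{\max(\gamma,1/2)},&\gamma\ne1/2,\\ H^{1/2}(1+\log H)^{1/r},&\gamma=1/2.\end{cases}$$

**Theorem 2.** *Assume* (C1) *and $HL\le N^{1-2/q}$. The constants $C$ below do not depend on $n,p,H,L$ or $R$.*

(i) *If $K^*\le k$ and $\delta=\min(q-2,1)$, then*

$$\sup_z|P(T\le z)-\Phi(z)|\le CR^{-\delta/2}+(n/L)b_L .$$

(ii) *If* (C2)–(C4) *also hold, $\gamma<1$ and $\lambda_{k+1}>0$, then*

$$P(T<\sqrt R/3)\le C\,\frac{RV(H)/n_*+H^{-2s}}{\lambda_{k+1}}+(n/L)b_L .$$

Suppose that (C2) holds with $\gamma<1$, so that $\kappa>1$, and that $H=o(n^{\kappa-1})$. Take $L=\lceil Rn^{1/(r+1)}\rceil$ and let $R\to\infty$ slowly. Then $(n/L)b_L\to0$, and

$$HLN^{2/q-1}=O(R^3Hn^{1-\kappa})\to0.$$

The rejection probability thus tends to exactly $\alpha$, uniformly over the null hypothesis. This includes laws with $K^*<k$, with tiny nonzero eigenvalues or with collinear predictors. It requires no smoothness and no restriction on $p$.

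If $H_n=o(n^{\kappa-1})$, we may take $H=\max(H_n,k+1)$. The power then tends to one whenever $\lambda_{k+1}/(R\rho_n)\to\infty$, which is the boundary up to an arbitrarily slowly growing factor. The condition on $H_n$ holds for independent data with $q>4$ and $s\ge1$. It also holds for any $\gamma<1$ when $s$ is large enough.

## 5. Concluding Remarks

Under conditions of the type proposed for CANCOR, the difficulty of determining a bounded dimension is governed by $n/\sqrt p$, the smoothness $s$ and the index $2/q+1/r$. In terms of rates, testing for the $(k+1)$-th direction is no harder than testing for the first.

Several questions remain. We have not treated $\gamma=1$, growing $k$, or growing $p$ when $\gamma>1$. Condition (C3) is a mean-square condition, and for $\gamma\ge1/2$ a smaller Hölder class may allow a faster rate. Finally, our results concern rates. Sample splitting costs a large constant factor, and we have not studied performance in small samples.

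## 6. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_q$ for an $L^q$ norm. For a matrix $X$, let $\|X\|_{(4)}=\{\mathrm{tr}(XX^TXX^T)\}^{1/4}$. This norm is multiplicative over Kronecker products. It does not increase when $X$ is multiplied by a matrix of operator norm at most one.

We use two standard facts on splines; see DeVore and Lorentz (1993, Chapter 5) and Schumaker (1981, Chapter 6). For all vectors $a$ and smooth functions $f$,

$$c|a|^2\le\int_0^1(a^T\phi)^2\le C|a|^2,\qquad \inf_a\|f-a^T\phi\|_2\le CH^{-m}\|f^{(m)}\|_2 . \tag{6.1}$$

Direct substitution shows that, under the conditions of Theorem 1,

$$\rho_n\le H_n^{-2s}\le C\rho_n,\qquad\text{and}\qquad c\rho_n\le V(H_n)/n_*\le C\rho_n\ \text{ if }\gamma<1. \tag{6.2}$$

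The joint law of $j$ blocks separated by gaps of length $L$ is within $(j-1)b_L$, in total variation, of the product of its marginals (Yu (1994)). Our statistics use at most $n/L$ such blocks. In proving Theorem 1(i) and Theorem 2 we may therefore *take the blocks to be independent*, at a cost of $(n/L)b_L$ in probability. Lemmas 6.2 and 6.3 refer to this independent version.

The $\hat M_b$ are then independent copies of a matrix $\hat M$ with mean $M$. Put

$$Z=\hat M-M,\qquad \nu=\|E(Z\otimes Z)\|_{(4)} .$$

**Lemma 6.1.** *For $d\ge0$ we have $(d+1)e_{d+1}\ge\omega_{d+1}^2e_d$. Under* (C3) *and* (C4), *$\lambda_l\le C\omega_l+CH^{-2s}$ for all $l$.*

**Proof.** We have

$$(d+1)e_{d+1}=\sum_{|S|=d}\Big(\prod_{l\in S}\omega_l^2\Big)\sum_{j\notin S}\omega_j^2,$$

and each $S$ omits one of the first $d+1$ indices. This proves the first claim.

For the second, $\Psi=E\phi(y_1)\phi(y_1)^T\ge cI$ by (6.1) and (C4). Let $v$ be a unit vector, and project $v^T(\zeta(y_1)-Ex_1)$ on the span of $\phi(y_1)$. The projection has mean square $v^TM\Psi^{-1}M^Tv$. Since constants are splines, the residual has mean square at most $A^3H^{-2s}$. Hence $\Delta\le CMM^T+A^3H^{-2s}I$, and Weyl's inequality applies. ∎

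**Lemma 6.2.** *For $d\ge1$,*

$$(EF_d^2)^{1/4}\le\sum_{i=0}^d\binom di\nu^i\,e_{d-i}^{1/2}.$$

**Proof.** Let $X_1,\dots,X_4$ be independent copies of a random matrix $X$ with finite second moments. The identity $(\mathrm{tr}\,D)^2=\mathrm{tr}(D\otimes D)$ gives

$$E\{\mathrm{tr}(X_1X_2^TX_3X_4^T)\}^2=\|E(X\otimes X)\|_{(4)}^4 . \tag{6.3}$$

We must therefore bound $\|E(W\otimes W)\|_{(4)}$ for $W=[M+Z_1,\dots,M+Z_d]$.

Expand $W=\sum_SW_S$ over $S\subset\{1,\dots,d\}$, where $W_S$ has $Z_l$ in each position $l\in S$ and $M$ elsewhere. If $S\ne S'$, some $Z_l$ occurs exactly once in $W_S\otimes W_{S'}$, so this term has mean zero.

Let $|S|=i$. By symmetry we may take $S=\{1,\dots,i\}$. An antisymmetric tensor is antisymmetric in its last $d-i$ indices. Thus $Q_{p,d}=(I\otimes Q_{p,d-i})O$ for a matrix $O$ with orthonormal columns, and similarly on the right with a matrix $O'$. It follows that

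$$W_S=O^T(Z_1\otimes\cdots\otimes Z_i\otimes\wedge^{d-i}M)\,O'.$$

Up to permutations of rows and columns, the expected Kronecker square of the middle factor is

$$\{E(Z\otimes Z)\}^{\otimes i}\otimes\wedge^{d-i}M\otimes\wedge^{d-i}M.$$

Its norm is $\nu^ie_{d-i}^{1/2}$, because $\|\wedge^jM\|_{(4)}^4=e_j$. Summing over $S$ completes the proof. ∎

**Lemma 6.3.** *Assume* (C1), (C2) *and* (C4). *Then $\nu\le C\sqrt p\,V/(NL)$, where $V=V(H)$ if $\gamma<1$, and $V=HL^{1-r(1-2/q)}$ if $\gamma>1$.*

**Proof.** *Step 1: removing the dependence.* This step is the covariance argument of Viennet (1997). Let $\{x_i'\}$ be an independent copy of $\{x_i\}$, and put $z_i=x_i-x_i'$ and $w_i=(z_i,y_i)$. Then $Y$ is distributed as $L^{-1}\sum_{i=1}^Lz_i\phi(y_i)^T$.

Let $\Gamma_t$ be the law of $(w_1,w_{1+t})$ minus the product of its marginals. The measure $|\Gamma_t|$ has mass at most $4b_t$, and each of its marginals is at most twice the law of $w_1$. The average of these two marginals thus has a density $h_t$ with respect to that law, with $0\le h_t\le2$ and $Eh_t\le4b_t$. For square integrable $f$,

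$$|\mathrm{Cov}(f(w_1),f(w_{1+t}))|\le\int\tfrac12\{f(w)^2+f(w')^2\}\,d|\Gamma_t|=E(h_tf^2).$$

With $h=1+2\sum_{1\le t<L}h_t$, we get $\mathrm{Var}\sum_{i=1}^Lf(w_i)\le LE(hf^2)$.

Let $D$ be a matrix with columns $D_j$. By Jensen's inequality, $\langle D,z\phi^T\rangle^2\le H\sum_j\pi_j(D_j^Tz)^2$. Hence

$$E\langle D,Z\rangle^2\le\frac1{NL}\sum_jD_j^TS_jD_j,\qquad S_j=I+HE\{h(w_1)\pi_j(y_1)z_1z_1^T\}.$$

The right side equals $E\langle D,Z^+\rangle^2$, where $Z^+$ has independent columns distributed as $N(0,S_j/(NL))$.

*Step 2: reduction to one direction.* The trace in (6.3) is linear in each factor. We may therefore replace the four copies of $Z$ by copies of $Z^+$, one at a time, without decreasing the expectation. The only nonzero columns of $E(Z^+\otimes Z^+)$ are the vectors $\mathrm{vec}(S_j)/(NL)$. Thus

$$\nu^4\le(NL)^{-4}\sum_{j,l}\{\mathrm{tr}(S_jS_l)\}^2 .$$

Let $V_*^2=\sup_{|v|=1}\sum_l(v^TS_lv)^2$. For any nonnegative definite $S$, the spectral decomposition and the triangle inequality give

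$$\sum_l\{\mathrm{tr}(SS_l)\}^2\le V_*^2(\mathrm{tr}\,S)^2.$$

Applying this first with $S=S_j$ and then with $S=I$, we obtain

$$\sum_{j,l}\{\mathrm{tr}(S_jS_l)\}^2\le V_*^2\sum_j(\mathrm{tr}\,S_j)^2\le V_*^4p^2 .$$

It remains to show that $V_*\le CV$.

*Step 3: bounding $V_*$.* The identity matrices in the $S_j$ contribute at most $(H+m-1)^{1/2}\le CV$. For the remaining part, by duality it suffices to bound $E\{hg(v^Tz_1)^2\}$, where

$$g=H\sum_ja_j\pi_j(y_1),\qquad a_j\ge0,\quad |a|=1.$$

We have $0\le g\le H$, and $Eg^2\le CH$ by (6.1) and (C4). Put $q'=q/(q-2)$. By Hölder's inequality and (C1), $E\{hg(v^Tz_1)^2\}\le C\|hg\|_{q'}$.

If $\gamma>1$, then $r/q'<1$. Since $\|h_t\|_{q'}\le Ct^{-r/q'}$, we get $\|hg\|_{q'}\le CHL^{1-r/q'}$, as required.

Now let $\gamma<1$, so that $r>q'>1$. For finite $r$ and integers $j\ge1$, Markov's inequality gives

$$P(h>6j)\le P\Big(2\sum_{t>j}h_t>j\Big)\le Cj^{-r}.$$

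The decreasing rearrangement of $h$ on $(0,1)$ is therefore at most $Cu^{-1/r}$. This also holds for $r=\infty$, when $h=1$. The rearrangement $g^*$ of $g$ satisfies $g^*(u)\le\min\{H,C(H/u)^{1/2}\}$. By the Hardy–Littlewood inequality,

$$\|hg\|_{q'}\le C\|u^{-1/r}g^*\|_{L^{q'}(0,1)} .$$

On $(0,1/H)$, the bound $g^*\le H$ gives a contribution of at most $CH^{1+1/r-1/q'}=CH^\gamma$. On $(1/H,1)$ there are two cases.

If $\gamma>1/2$, then $q'(1/r+1/2)>1$. The bound $g^*\le C(H/u)^{1/2}$ again gives $CH^\gamma$.

If $\gamma\le1/2$, define $q''$ by $1/q''=1/2-2/q$. Hölder's inequality bounds the contribution by

$$\|g^*\|_2\,\|u^{-1/r}\|_{L^{q''}(1/H,1)}.$$

The first factor is at most $C\sqrt H$. The second is bounded if $\gamma<1/2$. If $\gamma=1/2$, then $q''=r$ and the second factor is at most $(1+\log H)^{1/r}$. ∎

**Proof of Theorem 1(i).** If $\gamma<1$, then $(n/L)b_L\to0$. If $\gamma>1$, then $(n/L)b_L\le AC_2^{-r-1}$. In both cases we can make the cost of assuming independent blocks at most $\alpha/2$.

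For large $n$ we have $NL\ge n/(8B)$. When $\gamma<1$, Lemma 6.3 and (6.2) give $\nu\le C\rho_n$. When $\gamma>1$, the identity

$$\frac{1-r(1-2/q)}{r+1}=1-\kappa$$

gives $\nu\le CH_nn^{-\kappa}\le C\rho_n$. So $\theta=\nu/\tau\le C/C_1$, and we may assume $\theta\le1$.

Let $u_d=\tau^{-2d}e_d$ and $U=\max_{0\le d\le J}u_d\ge1$. By Lemma 6.2,

$$\mathrm{Var}(\tau^{-2d}F_d)\le(u_d^{1/2}+2^d\theta U^{1/2})^4-u_d^2\le C\theta U^2 .$$

Take $C_1$ large. By Chebyshev's inequality, with probability at least $1-\alpha/2$,

$$|\tau^{-2d}F_d-u_d|\le U/4\quad\text{for all }d\le J.$$

On this event $u_{\hat K}\ge U/2$. In particular $e_{\hat K}>0$, so $\hat K\le K^*$.

If moreover $\hat K<J$, then $u_{\hat K+1}\le2u_{\hat K}$. Lemma 6.1 gives $\omega_{\hat K+1}^2\le2J\tau^2$, and then

$$\lambda_{\hat K+1}\le C(\tau+H_n^{-2s}).$$

By (6.2) this is less than a constant multiple of $\rho_n$, which proves (i). ∎

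**Proof of Theorem 2.** (i) We first compare two moments of a linear function of $\hat M$. Since $|\sum_j\pi_jD_j^Tz|^q\le\sum_j|D_j^Tz|^q$, Condition (C1) and Minkowski's inequality give

$$\|\langle D,Y\rangle\|_q\le2A\sqrt H\,|D|.$$

Rosenthal's inequality for the average of $N$ independent terms yields

$$\|\langle D,\bar Y-M\rangle\|_q\le C\|\langle D,\bar Y-M\rangle\|_2+CN^{1/q-1}\sqrt H\,|D| .$$

Because $HL\le N^{1-2/q}$, the last term is at most $C(NL)^{-1/2}|D|$. This is a constant times the standard deviation of the normal part of $\langle D,\hat M\rangle$. The mean, the centered data part and the normal part are orthogonal in $L^2$. Therefore

$$\|\langle D,\hat M\rangle\|_q\le C_0\|\langle D,\hat M\rangle\|_2\quad\text{for all }D, \tag{6.4}$$

where $C_0$ depends only on $A$ and $q$.

This inequality extends to multilinear forms by the usual tensorization argument. Let $f(\hat M_1,\dots,\hat M_d)$ be linear in each argument. Write $E_1$ for expectation over the first argument and $E'$ for expectation over the others. By (6.4) and Minkowski's integral inequality,

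$$\|f\|_q^2\le C_0^2\{E'(E_1f^2)^{q/2}\}^{2/q}\le C_0^2E_1(E'|f|^q)^{2/q}.$$

Induction gives $\|f\|_q\le C_0^d\|f\|_2$.

Now condition on $W_{R+1},W_{R+2},W_{R+3}$. The $f_a$ become independent and identically distributed multilinear forms. Their mean is zero, because $\wedge^dM=0$.

Their conditional variance is almost surely positive. Indeed, $f_a$ is a polynomial in $4d$ matrices that have a joint density. It equals 1 when each of these matrices has $d$ leading ones on the diagonal and zeros elsewhere. Hence $f_a\ne0$ almost surely.

For independent, identically distributed, centered variables and $0<\delta\le1$, the Kolmogorov distance of the self-normalized sum from $\Phi$ is at most

$$CR^{-\delta/2}E|f_1|^{2+\delta}/(Ef_1^2)^{1+\delta/2};$$

see Bentkus, Bloznelis and Götze (1996). Conditionally, the moment ratio is at most $C_0^{3d}$. Averaging over the conditioning proves (i).

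(ii) By Lemma 6.3, $\nu\le CRV(H)/n_*$. The claim is trivial unless the fraction in it is smaller than a suitable constant. In that case Lemma 6.1 gives $\omega_d\ge c\lambda_d$ and $\nu\le\omega_d$. The same lemma gives $e_{d-i}\le(d/\omega_d^2)^ie_d$.

Each $f_a$ is distributed as $F_d$. By Lemma 6.2,

$$E(f_a/e_d-1)^2\le(1+\sqrt d\,\nu/\omega_d)^{4d}-1\le C\nu/\lambda_d .$$

Thus $R^{-1}\sum_a(f_a/e_d-1)^2\le1/4$ with probability at least $1-C\nu/\lambda_d$. On that event the $f_a/e_d$ have average at least $1/2$ and root mean square at most $3/2$. Hence $T\ge\sqrt R/3$. ∎

For the lower bound we use a Markov chain of the type studied by Doukhan, Massart and Rio (1994). Let $Q$ be a probability law, and let $\epsilon$ be a function with values in $(0,1]$ such that $\bar\epsilon=\int\epsilon\,dQ\ge1/2$.

Draw the initial state from $Q$. At each later step, independently draw a proposal from $\epsilon\,dQ/\bar\epsilon$ and a uniform variable $U_i$. If $U_i$ is at most the value of $\epsilon$ at the current state, move to the proposal. Otherwise stay.

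**Lemma 6.4.** *This chain is stationary, and $b_t\le4\int_{\{\epsilon<1\}}e^{-t\epsilon/2}\,dQ$.*

**Proof.** After one step the law is $(1-\epsilon)\,dQ+\bar\epsilon\cdot\epsilon\,dQ/\bar\epsilon=dQ$.

Run two copies from independent initial states with law $Q$, using the same proposals and uniform variables. Then $b_t$ is at most the probability that the copies have not met after $t$ steps.

Let $m_i$ be the smaller of their two values of $\epsilon$ after $i$ steps. If $U_i\le m_{i-1}$, the copies meet. Otherwise the copy with the smaller value stays, and $m_i\le m_{i-1}$. Failure to meet therefore implies $U_i>m_t$ for all $i\le t$.

Now $m_t$ is the value of $\epsilon$ at one of the two initial states or one of the $t$ proposals. All of these are independent of the $U_i$. A union bound gives

$$b_t\le\int(2+2t\epsilon)(1-\epsilon)^t\,dQ,$$

and the claim follows from $1+u\le2e^{u/2}$. ∎

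**Proof of Theorem 1(ii).** The constants in this proof do not depend on $A$. Put $H=H_n$. Let $\zeta_0$ have the orthonormal Legendre polynomials of degrees $1,\dots,k$ on $[0,1]$ as its first $k$ components, and zeros elsewhere.

Choose $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, orthogonal to all polynomials of degree at most $k$. Let $\psi_j(u)=\sqrt H\,\psi(Hu-j+1)$.

In all constructions $y$ is uniform on $[0,1]$. The null curve is $\zeta_0$, which has $K^*=k$. The alternative curves are

$$\zeta=\zeta_0+wf,\qquad f=\sum_{j=1}^H\eta_j\theta_j\psi_j,\qquad \sum_j\theta_j^2=\rho\le\rho_n, \tag{6.5}$$

where $\eta_j=\pm1$ and $w$ is a unit vector whose first $k$ entries vanish. The nonzero eigenvalues of $\Delta$ are then 1, repeated $k$ times, and $\rho$. So $K^*=k+1$ and $\lambda_{k+1}=\rho$.

By (6.1) and (6.2), the distance from $f$ to the splines on $H'$ intervals is at most

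$$C\sqrt\rho\,\min\{1,(H/H')^m\}\le C(H')^{-s}.$$

The components of $\zeta_0$ are also within $C(H')^{-s}$ of these splines, by (6.1). Thus (C3) and (C4) hold for large $A$.

It remains to construct processes that satisfy (C1) and (C2), with $\rho\ge c\rho_n$, such that a mixture of alternatives is within $\alpha$ of the null in total variation.

*Case $\gamma<1$.* For $j=1,\dots,H$, choose $\sigma_j\ge1$ and $\epsilon_j$ as follows.

| | $\sigma_j^q$ | $\epsilon_j$ |
|---|---|---|
| $\gamma<1/2$ | $1$ | $1$ |
| $\gamma=1/2$ | $1+H/\{j(1+\log H)\}$ | $(j/H)^{1/r}$ |
| $\gamma>1/2$ | $H$ for $j=1$, and $1$ otherwise | $(j/H)^{1/r}$ |

In each row $H^{-1}\sum_j\sigma_j^q\le2$. The vector $\mu$ with entries $\mu_j=\sigma_j^2/\epsilon_j$ satisfies

$$|\mu|\ge cV(H). \tag{6.6}$$

This is immediate in the first row. In the third row $\mu_1=H^\gamma$. In the second row $\mu_j^2\ge(H/j)(1+\log H)^{-4/q}$, and $1-4/q=2/r$.

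Let $\sigma(y)$ and $\epsilon(y)$ equal $\sigma_j$ and $\epsilon_j$ on the $j$-th interval. Let $Q$ be the law of $(x,y)$ with

$$x=\zeta(y)+\sigma(y)N(0,I_p),$$

and run the chain of Lemma 6.4. Since $\epsilon(u)\ge u^{1/r}$ and $r>1$, we have $\bar\epsilon\ge1/2$ and $b_t\le Ct^{-r}$. For $r=\infty$ the observations are independent. So (C2) holds.

Take $\rho=c_0\rho_n$ and $\theta_j^2=\rho\mu_j^2/|\mu|^2$. Since $s\ge1/2$, for small $c_0$ we have

$$\sup f^2\le CH\rho\le Cc_0\le1.$$

Together with the bound on the $\sigma_j$, this gives (C1).

We now apply the second moment method of Ingster (1993). Let the $\eta_j$ be independent random signs. Let the last $p-k$ entries of $w$ be further independent signs divided by $\sqrt{p-k}$.

The sample is a function of the initial state, the $n-1$ proposals and the uniform variables. This function does not involve $\zeta$, and neither does the law of the uniform variables. It therefore suffices to bound the distance when the initial state and all proposals are observed. These are $n$ independent pairs. In each pair, $y$ has a density $g$ that does not involve $\zeta$ and equals a constant $g_j$ on the $j$-th interval.

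The sum of $g_j$ over the $n$ pairs is $n_j=1+(n-1)\epsilon_j/\bar\epsilon$. By (6.2),

$$H^{1+1/r}\le H^{2s}V(H)\le Cn.$$

Consequently $H\le Cn\epsilon_j$ and $n_j\le Cn\epsilon_j$.

Let $(w,\eta)$ and $(\tilde w,\tilde\eta)$ be independent draws, with functions $f$ and $\tilde f$, and put $a=w^T\tilde w$. For one pair, the null expectation of the product of the two likelihood ratios is

$$\int g\exp(af\tilde f/\sigma^2)\le1+a\sum_j\eta_j\tilde\eta_j\frac{g_j\theta_j^2}{\sigma_j^2}+Ca^2H\sum_j\frac{g_j\theta_j^4}{\sigma_j^4}.$$

Here we used $e^u\le1+u+u^2$ for $|u|\le1$.

Multiply over the $n$ pairs, use $1+u\le e^u$, and average over the $\eta_j$ using $\cosh u\le e^{u^2/2}$. The chi-square divergence of the mixture from the null then satisfies

$$1+\chi^2\le E\exp\Big\{Ca^2\sum_j(n\theta_j^2/\mu_j)^2\Big\}=E\exp\big(Ca^2n^2\rho^2/|\mu|^2\big)\le E\exp(Cc_0^2pa^2),$$

by (6.2) and (6.6).

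The variable $\xi=a\sqrt{p-k}$ is a standardized sum of independent signs. It satisfies $Ee^{u\xi^2}\le(1-2u)^{-1/2}$ for $0\le u<1/2$. Since $p\le(k+1)(p-k)$,

$$1+\chi^2\le(1-Cc_0^2)^{-1/2}.$$

The total variation distance is at most $\sqrt{\chi^2}/2$, which is below $\alpha$ for small $c_0$.

*Case $\gamma>1$.* Put $a=c_0n^{-r/(r+1)}$ with $c_0\le1/2$. Since $H\le n^{\kappa/2}\le n^{r/(r+1)}$, we have $aH\le1$.

Add to the state an unobserved label $\iota\in\{0,1\}$. Let $P(\iota=1\mid y)$ equal $aH$ for $y\le1/H$ and zero otherwise, so that $P(\iota=1)=a$. Under the null let $x=\zeta_0(y)+N(0,I_p)$. Under the alternative, add $\iota\,a^{-1/q}\psi(Hy)$ to the $(k+1)$-th component.

Both laws satisfy (C1). The alternative curve has the form (6.5) with only $\theta_1$ nonzero, and

$$\rho=a^{2-2/q}H=c_0^{2-2/q}n^{-\kappa}H\in[c\rho_n,\rho_n].$$

Run the chain with $\epsilon=a^{1/r}$ when $\iota=1$, and $\epsilon=1$ otherwise. Then $\bar\epsilon\ge1/2$, and Lemma 6.4 gives

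$$b_t\le4a\exp(-ta^{1/r}/2)\le Ct^{-r}.$$

The observed process is a function of the chain, so it satisfies (C2).

Build the null and alternative samples from the same random variables. They coincide unless the initial state or one of the proposals has label 1. This has probability at most $a+2na^{1+1/r}\le3c_0$. Taking $c_0\le\alpha/3$ completes the proof. ∎
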